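# Undecidability of a Coercivity Condition for Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Existence theorems and penalty methods for non-monotone set-valued variational inequalities use a coercivity condition in which an arbitrary convex function takes the place of the norm. We ask whether one can recognize the problems for which such a function exists, and prove that no algorithm can. This holds even if the cost mapping is the convex hull of finitely many rational linear mappings, the feasible set is the whole space or the non-negative orthant, the solution is unique, and the dimension and the number of mappings are fixed large constants. For such problems the function can be taken piecewise linear whenever it exists, but the number of pieces has no computable bound. The proof rests on an exact criterion for a class of saddle mappings: they are coercive if and only if they contain no generalized gradient of a locally Lipschitz function.

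**Keywords** Variational inequality · Set-valued mappings · Non-monotone mappings · Coercivity conditions · Potentials · Undecidability

**Mathematics Subject Classifications (2020)** 90C33 · 47J20 · 49J52 · 03D35

## 1 Introduction

Suppose that $V\subseteq\mathbb R^n$ is closed and convex and that $G$ assigns a nonempty convex compact set $G(x)\subset\mathbb R^n$ to each $x\in V$. The *generalized variational inequality* (GVI) on $V$ asks for a point $x^*\in V$ with

$$\exists g^*\in G(x^*),\quad \langle g^*,z-x^*\rangle\ge0\quad\forall z\in V. \tag{1}$$

It is an inclusion if $V=\mathbb R^n$ and a complementarity problem if $V=\mathbb R^n_+$. Background and existence results can be found in [1, 2].

On unbounded sets, existence is usually derived from a coercivity condition that compares each distant point with a point of smaller norm. Konnov and Dyabilkin [3] replaced the norm with an arbitrary convex function $\mu$, and Konnov [4] weakened their condition in the set-valued case. Write $V(\mu,\rho)=\{x\in V\mid\mu(x)\le\rho\}$. For problem (1), the condition of [4] reads as follows.

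**(C)** For some convex function $\mu:\mathbb R^n\to\mathbb R$ having a nonempty bounded level set $V(\mu,\rho)$, and some number $r$, the following holds. If $x\in V$, $\mu(x)>r$, $g\in G(x)$, and $\langle g,x'-x\rangle\ge0$ for all $x'\in V(\mu,r)$, then there is $z\in V$ such that
$$\langle g,z-x\rangle\le0,\qquad \mu(z)\le\mu(x),$$
and at least one of these inequalities is strict.

If $G$ is upper semicontinuous, **(C)** implies that (1) is solvable [4, Theorem 1]. It is also the hypothesis that makes the auxiliary problems of the inexact penalty method in [4] solvable. However, $\mu$ is not part of the data and has to be found. *Can one tell from $G$ and $V$ whether a suitable $\mu$ exists?*

For semialgebraic data with rational coefficients, both the solvability of (1) and condition **(C)** with a prescribed semialgebraic $\mu$ can be decided by Tarski's algorithm [5]. The negative results on related conditions that we know of concern running time: it is NP-hard to test copositivity of a matrix [6] or coercivity of a quartic polynomial [7].

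Stronger negative results are known for dynamical systems. Boundedness of matrix products is undecidable [8], and so is the existence of polyhedral invariants for programs with polynomial guards [9]. Lyapunov functions of switched linear systems may need arbitrarily many pieces [10]. These results depend on iterating the given mappings, and no iteration occurs in **(C)**. We are not aware of earlier work on the question above.

We show that the answer is negative already for
$$G(x)=\operatorname{conv}\{A_1x,\dots,A_mx\}$$
with rational matrices $A_j$, on $\mathbb R^{613}$ or on $\mathbb R^{614}_+$, with $m$ fixed and with $0$ as the only solution (Theorem 2). For one nonsingular matrix on the whole space, in contrast, there is an elementary test (Proposition 4).

The proof has two steps. We first characterize **(C)** for a class of saddle mappings by the existence of a closed curve with negative circulation (Theorem 1). We then encode the runs of a probabilistic automaton as closed curves. The use of probabilistic automata as a source of undecidable matrix problems follows [8]. The removal of stationary points by means of circulation was suggested by the displacement theorems for non-Lagrangian submanifolds [11, 12], although we do not use those theorems.

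## 2 Preliminary Properties

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\partial\Psi$ for Clarke's generalized gradient of a locally Lipschitz function $\Psi$. We need two facts from [13, Sections 2.4 and 2.5].

(a) The set $\partial\Psi(y)$ is the convex hull of the limits of $\nabla\Psi(y^j)$, where $y^j\to y$ runs through points of differentiability outside any given null set.

(b) If $y$ minimizes $\Psi$ on a closed convex set $X$, then some $g\in\partial\Psi(y)$ satisfies $\langle g,z-y\rangle\ge0$ for all $z\in X$.

For a nonempty convex compact set $\mathcal B$ of $d\times d$ matrices, put
$$\mathcal By=\{By\mid B\in\mathcal B\},\qquad h(y,v)=\max_{B\in\mathcal B}\langle By,v\rangle .$$
A *potential* of $\mathcal B$ is a locally Lipschitz function $\Psi:\mathbb R^d\to\mathbb R$ with $\partial\Psi(y)\subseteq\mathcal By$ for all $y$. By (a) and the separation theorem, this inclusion is equivalent to

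$$\langle\nabla\Psi(y),v\rangle\le h(y,v)\quad\text{for almost all } y \text{ and all } v. \tag{2}$$

A *negative circuit* of $\mathcal B$ is a closed polygonal curve $\gamma$ with $\oint h(\gamma,\gamma')<0$.

If $\mathcal B$ has a potential, or a negative circuit, then so does $c_1I+c_2\mathcal B$ for every real $c_1$ and every $c_2>0$.

The next fact comes from the standard path construction of a potential; cf. [14, Theorem 24.8] and [15].

**Proposition 1** *If $\mathcal B$ has no negative circuit, then it has a potential.*

*Proof* Let $\Psi(y)$ be the infimum of $\int h(\gamma,\gamma')$ over polygonal paths from $0$ to $y$. It is finite, since every such path can be closed by the segment from $y$ to $0$. Moreover,
$$\Psi(y+v)-\Psi(y)\le\int_0^1h(y+tv,v)\,dt$$
for all $y$ and $v$. Hence $\Psi$ is locally Lipschitz and satisfies (2). □

A *probabilistic automaton* with $k$ states and two letters consists of rational column-stochastic $k\times k$ matrices $P_1,P_2$, a rational probability vector $p^0$, a nonempty set $J\subseteq\{1,\dots,k\}$, and a rational number $\lambda\in[0,1]$. Let $\Omega$ be the smallest set that contains $p^0$ and is invariant under $P_1$ and $P_2$. We call the automaton *accepting* if $\sum_{j\in J}p_j>\lambda$ for some $p\in\Omega$.

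Acceptance is undecidable; see [16]. We use the version in fixed dimension due to Blondel and Canterini [17].

**Proposition 2** *No algorithm decides whether a probabilistic automaton with $46$ states and two letters is accepting.*

## 3 Equivalent Forms of the Condition

We work under the following assumptions.

**(H)** $V$ is a closed convex cone, $G(x)=\mathcal Ax$ for a nonempty convex compact set $\mathcal A$ of matrices, and $0$ is the only solution of (1).

A convex compact set $K$ with $0\in\operatorname{int}K$ will be called an *exact truncation* if $0$ is also the only solution of the GVI on $V\cap K$.

**Proposition 3** *Under* **(H)**, *the following statements are equivalent:*

(i) **(C)** *holds;*

(ii) *there is an exact truncation;*

(iii) *there is a function $\mu$, positive outside the origin and equal to the maximum of finitely many rational linear forms, such that for each $x\in V\setminus\{0\}$ some $z\in V$ satisfies*
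$$\mu(z)<\mu(x),\qquad\max_{g\in G(x)}\langle g,z-x\rangle<0 .$$

*Proof* (i)⇒(ii). This is the argument of [4, Proposition 3 and Theorem 1]. Take $\rho>\max\{r,\mu(0)\}$. The set $V(\mu,\rho)$ is compact, since $\mu$ is convex and has a nonempty bounded level set in $V$. It therefore equals $V\cap K$, where $K$ is the intersection of $\{\mu\le\rho\}$ with a large ball.

Let $x$ solve the GVI on this set with $g\in G(x)$. There is $z\in V$ with $\mu(z)<\rho$ and $\langle g,z-x\rangle=0$: take $z=x$ if $\mu(x)<\rho$, and the point supplied by **(C)** otherwise. Then $z$ is a local, hence global, minimizer of $\langle g,\cdot\rangle$ on $V$. So $x$ solves (1), and $x=0$.

(ii)⇒(iii). Let $K$ be an exact truncation. For $j\ge2$, choose rational polytopes $K_j$ with $(1-1/j)K\subseteq K_j\subseteq K$. Suppose that the GVI on each $V\cap K_j$ has a solution $x^j\ne0$. By **(H)**, $x^j\notin\operatorname{int}K_j$, so the $x^j$ have a limit point $x\neq 0$. Testing with the points $(1-1/j)z$, where $z\in V\cap K$, and passing to the limit, we find that $x$ solves the GVI on $V\cap K$. This is impossible, so some $K_j$ is an exact truncation. Let $\mu$ be its gauge.

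By homogeneity it suffices to consider $x\in V$ with $\mu(x)=1$. This point is not a solution on $V\cap K_j$, so the minimax theorem gives
$$\min_{z\in V\cap K_j}\ \max_{g\in G(x)}\langle g,z-x\rangle=\max_{g\in G(x)}\ \min_{z\in V\cap K_j}\langle g,z-x\rangle<0 .$$
Multiplying a minimizer $z$ by a number slightly less than $1$ gives the required point.

(iii)⇒(i). Take $r=0$. □

Thus our results apply equally to every condition that lies between (iii) and (ii).

We now treat a single matrix. The reduction by congruence used below is in the spirit of Ballantine's work on products of positive definite matrices [18].

**Proposition 4** *Let $V=\mathbb R^n$ and $G(x)=\{Ax\}$, where $A$ is nonsingular. Then* **(C)** *holds if and only if either $A$ is symmetric and positive definite, or $A\ne A^\top$ and $\det A>0$.*

*Proof* Let $K$ be an exact truncation and $\pi$ the projection onto $K$. The mapping $A\pi(x)+x-\pi(x)$ is a bounded perturbation of the identity, so it has degree $1$. It vanishes only at $0$ and equals $Ax$ near $0$. Hence $\det A>0$. If $A$ were symmetric but not positive definite, a minimizer of $\langle Ax,x\rangle$ on $K$ would be a nonzero solution. This proves necessity.

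Call $A$ *admissible* if, for some symmetric positive definite $Q$, the matrix $A+tQ$ is nonsingular for all $t\ge0$. In that case $\{x\mid \langle Qx,x\rangle\le1\}$ is an exact truncation. Admissibility is invariant under congruence. It holds for positive definite matrices and for block triangular matrices with admissible diagonal blocks. We prove by induction that it holds if $A\neq A^\top$ and $\det A>0$.

For $n=2$, we may assume that the symmetric part of $A$ is $\operatorname{diag}(s_1,s_2)$, with $s_1\le s_2$ in $\{0,\pm1\}$, and that the off-diagonal entries are $\pm a\ne0$. For $Q=\operatorname{diag}(1,q)$,
$$\det(A+tQ)=(s_1+t)(s_2+qt)+a^2 .$$
This is positive for $t\ge0$ if we take $q=a^2$ when $(s_1,s_2)=(-1,0)$, and $q=1$ otherwise.

Let $n\ge3$, and consider the bilinear form $u^\top Av$. The correspondence $U\mapsto U'=(A^\top U)^\perp$ is a homeomorphism between Grassmannians. Among subspaces of any given dimension at least $2$, those on which the form is non-symmetric make up an open dense set.

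If $u^\top Au>0$ for some $u$, choose a line $U$ such that the form is positive on $U$ and non-symmetric on $U'$. Otherwise $-A$ is monotone and nonsingular, so $\det(-A)>0$ and $n$ is even. In that case choose a plane $U$ such that the form is non-symmetric on both $U$ and $U'$. Its determinant on $U$ is positive, because its symmetric part is semidefinite.

In both cases $\mathbb R^n=U\oplus U'$, and $A$ is congruent to a block triangular matrix whose diagonal blocks have positive determinants. Each block is a positive number or is admissible by induction. □

## 4 A Criterion for Saddle Mappings

In this section $\mathcal B$ is a nonempty convex compact set of $d\times d$ matrices such that

$$\langle By,y\rangle\ge\|y\|^2\quad\forall B\in\mathcal B,\ \forall y\in\mathbb R^d. \tag{3}$$

For $x=(u,y)\in\mathbb R^2\times\mathbb R^d$, put
$$S(x)=\{(-u,By)\mid B\in\mathcal B\}.$$
We consider two problems.

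**(P1)** $G=S$ and $V=\mathbb R^{d+2}$.

**(P2)** $G(x,w)=S(x)\times\{w\}$, and $V\subset\mathbb R^{d+2}\times\mathbb R$ is a closed convex cone with
$$\{(x,w)\mid\|x\|\le8w\}\subseteq V\subseteq\{(x,w)\mid w\ge0\}.$$

If **(P1)** is truncated by the unit ball, every point of the circle $\|u\|=1$, $y=0$ becomes a solution. A negative circuit lets us bend this circle so that all these solutions disappear.

**Proposition 5** *Suppose that* (3) *holds and $\mathcal B$ has a negative circuit. Then there is a strongly convex, continuously differentiable function $\mu$ on $\mathbb R^{d+2}$, positively homogeneous of degree $2$, such that $\mu(x)\ge\|x\|^2/4$ and, for all $x\ne0$ and $g\in S(x)$,*

$$g+t\nabla\mu(x)\ne0\quad\forall t\ge0, \tag{4}$$

$$\|g+t\nabla\mu(x)\|\ge\|x\|/2\quad\forall t\in[0,1/3]. \tag{5}$$

*Proof* Mollifying the circuit, we obtain a smooth $2\pi$-periodic curve $\gamma$ for which $h(\gamma,\gamma')$ has a negative mean value $-2c$. Approximate the continuous function $-2c-h(\gamma,\gamma')$ uniformly within $c$ by a smooth periodic function of mean zero. A primitive $\beta$ of the latter is periodic and satisfies

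$$h(\gamma(\theta),\gamma'(\theta))+\beta'(\theta)\le-c\quad\forall\theta. \tag{6}$$

Let $M$ be a common bound for $\|\gamma\|$, $\|\gamma'\|$, $|\beta|$, $|\beta'|$ and the operator norms of the matrices in $\mathcal B$. Fix $N\ge\max\{1,4M^4/c\}$.

Write $u=\xi(\cos\theta,\sin\theta)$ with $\xi\geq 0$. Take a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\varepsilon>0$, define
$$\mu(x)=\frac{\xi^2}{2}+\frac N2\|y\|^2+\chi\Big(\frac{\|y\|}{\xi}\Big)\Big[-\varepsilon N\xi\langle y,\gamma(\theta)\rangle+\varepsilon^2\xi^2\Big(\frac N2\|\gamma(\theta)\|^2+\beta(\theta)\Big)\Big],$$
where the last term is zero if $\xi=0$. That term is smooth outside the origin and positively homogeneous of degree $2$. Its Hessian is $O(\varepsilon)$ and its gradient is $O(\varepsilon\|x\|)$, uniformly in $x$. Hence, for small $\varepsilon$, the function $\mu$ is continuously differentiable and strongly convex, and $\mu(x)\ge\|x\|^2/4$.

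For $t\in[0,1/3]$ and small $\varepsilon$, (3) gives
$$\langle g+t\nabla\mu(x),(-u,y)\rangle\ge(1-t)\|u\|^2+(1+tN)\|y\|^2-O(\varepsilon)\|x\|^2\ge\|x\|^2/2,$$
which proves (5).

Suppose that $(-u,By)+t\nabla\mu(x)=0$ for some $x\neq0$, $B\in\mathcal B$ and $t\ge0$. By (5), $t>0$. Taking the inner product with $x$ yields
$$\xi^2=\langle By,y\rangle+2t\mu(x)>\|y\|^2 .$$
Thus, near $x$,
$$\mu=\frac{\xi^2}{2}+\frac N2\|y-\varepsilon\xi\gamma(\theta)\|^2+\varepsilon^2\xi^2\beta(\theta).$$
By homogeneity we may assume $\xi=1$. Put $y=\varepsilon\eta$. The components of our equation in $y$, $\theta$ and $\xi$ are

$$B\eta+tN(\eta-\gamma)=0, \tag{7}$$

$$\beta'-N\langle\eta-\gamma,\gamma'\rangle=0, \tag{8}$$

$$t\big[1+\varepsilon^2\big(2\beta-N\langle\eta-\gamma,\gamma\rangle\big)\big]=1. \tag{9}$$

The inner product of (7) with $\eta$ gives $\|\eta\|\le\|\gamma\|\le M$. By (9), $|t-1|=O(\varepsilon^2)$, with a constant depending only on $M$ and $N$. For small $\varepsilon$ we therefore have $t\ge1/2$, and (7) gives $\|\eta-\gamma\|\le2M^2/N$. Now (6)–(8) imply
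$$0=\langle B\eta,\gamma'\rangle+t\beta'\le-c+\frac{2M^4}{N}+M|t-1|\le-\frac c2+O(\varepsilon^2).$$
This is false for small $\varepsilon$, so (4) holds. □

**Theorem 1** *Suppose that* (3) *holds. Then* **(P1)** *and* **(P2)** *satisfy* **(H)**, *and for each of them the following statements are equivalent:*

(i) **(C)** *holds;*

(ii) *$\mathcal B$ has no potential;*

(iii) *$\mathcal B$ has a negative circuit.*

*Proof* By (3), $\|g\|\ge\|x\|$ for $g\in S(x)$. This gives **(H)** for **(P1)**.

In **(P2)**, let a nonzero vector $(q,q_0)$ of the dual cone $V^*$ be orthogonal to $(x,w)\in V$. The assumptions on $V$ and the equality $q_0w=-\langle q,x\rangle$ give

$$q_0>0,\qquad\|q\|\le q_0/8,\qquad0\le w\le\|x\|/8. \tag{10}$$

If $(x,w)\ne0$ solved **(P2)**, then (10) would apply to $(q,q_0)=(g,w)$ for some $g\in S(x)$. We would get $0<w\le\|x\|/8\le\|g\|/8\le w/64$, which is absurd. So **(P2)** satisfies **(H)** too.

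(i)⇒(ii). Suppose that $\Psi$ is a potential. Put $\Phi=\Psi(y)-\|u\|^2/2$ in **(P1)**, and add $w^2/2$ in **(P2)**. Then $\partial\Phi\subseteq G$ pointwise.

The origin is not a local minimizer of $\Phi$ on $V$: take $y=0$, a small $u\ne0$ and, in **(P2)**, $w=\|u\|/2$. Hence, for every convex compact neighborhood $K$ of $0$, a minimizer of $\Phi$ on $V\cap K$ is a nonzero solution of the GVI on that set. By Proposition 3, **(C)** fails.

(ii)⇒(iii). This is Proposition 1.

(iii)⇒(i). Take $\mu$ from Proposition 5. For **(P1)**, (4) shows that $\{\mu\le1\}$ is an exact truncation. For **(P2)**, set
$$K=\{(x,w)\mid\mu(x)+(w-1)^2/2\le1\}.$$
Then $0\in\operatorname{int}K$, and $\|x\|\le2$ on $K$. A solution $(x,w)$ on $V\cap K$ satisfies
$$g+t\nabla\mu(x)=q,\qquad w+t(w-1)=q_0 .$$
Here $g\in S(x)$, the vector $(q,q_0)\in V^*$ is orthogonal to $(x,w)$, and $t\ge0$, with $t=0$ in the interior of $K$.

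Suppose that $(q,q_0)\neq0$. By (10), $w\le1/4$ and $0<q_0=w-t(1-w)\le w$, so $t<1/3$. Then (5) and (10) give
$$\|x\|/2\le\|q\|\le w/8\le\|x\|/64 .$$
Hence $x=0$ and $w=0$, contrary to $0<q_0\le w$.

So $(q,q_0)=0$. By (4), $x=0$, and $w=t/(1+t)\in[0,1)$. This point is interior to $K$, whence $t=0$ and $w=0$. Thus $K$ is an exact truncation, and Proposition 3 applies. □

## 5 Undecidability

We associate a polytope of matrices with each probabilistic automaton. Informally, a unit mass moves along a graph, and each vertex stores a vector. A stored vector can be changed free of charge while its vertex carries no mass. The mass moves free of charge if the vectors stored nearby agree with a step of the automaton.

Put $\varkappa=2(1-\lambda)\in[0,2]$ and
$$L=\Big\{p\in\mathbb R^k\ \Big|\ p_j=0\ \ \forall j\notin J,\ \ \sum_{j\in J}p_j=1\Big\}.$$
The $\ell_1$ distance from $p$ to $L$ is
$$D(p)=\sum_{j\notin J}|p_j|+\Big|1-\sum_{j\in J}p_j\Big| .$$
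For a probability vector, $D(p)=2(1-\sum_{j\in J}p_j)$. Hence the automaton is accepting if and only if $D(p)<\varkappa$ for some $p\in\Omega$.

Take the directed graph formed by three cycles
$$o\to a_1^i\to a_2^i\to a_3^i\to a_4^i\to o,\qquad i=1,2,3,$$
which share only the vertex $o$. It has $13$ vertices and $15$ arcs. The underlying undirected graph has no cycle of length less than $5$. Denote the middle arc $(a^i_2,a^i_3)$ by $e_i$.

Each vertex $a$ carries a mass $s_a\in\mathbb R$ and a register $z_a\in\mathbb R^k$. Together they form a point $y=(s,z)\in\mathbb R^d$, where $d=13(k+1)$. Let $\dot y=(\dot s,\dot z)$ denote a second, independent vector of $\mathbb R^d$, and put
$$\sigma=\sum_as_a,\qquad\dot\sigma=\sum_a\dot s_a,\qquad\omega_{ab}=s_a\dot s_b-s_b\dot s_a .$$
For an arc $e=(a,b)$, write $\omega_e=\omega_{ab}$. Let $\nu$ be the sum of $|\omega_{ab}|$ over all unordered pairs of distinct non-adjacent vertices.

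The masses may be negative and arbitrarily large. The next estimate is uniform in them.

**Proposition 6** *If $\sigma=1$ and $\dot\sigma=0$, then every arc $(a,b)$ satisfies*
$$|\omega_{ab}|\le3\big(|\dot s_a|+|\dot s_b|+\nu\big).$$

*Proof* Under these assumptions,

$$\dot s_v=\sum_c\omega_{cv}\quad\text{for every vertex } v. \tag{11}$$

Let $X$ be the set of neighbors of $a$ other than $b$, and $Y$ the set of neighbors of $b$ other than $a$. Extend the notation $\omega$ to sets of vertices by summation. Put $\alpha=|\dot s_a|+|\dot s_b|+\nu$. By (11),
$$|\omega_{Xa}-\omega_{ab}|\le\alpha,\qquad|\omega_{bY}-\omega_{ab}|\le\alpha .$$
There are no cycles of length $3$ or $4$, so $|\omega_{Xb}|$, $|\omega_{aY}|$ and $|\omega_{XY}|$ are at most $\nu$.

These six quantities are the $2\times2$ minors of a $2\times4$ matrix. They therefore satisfy the Plücker identity
$$\omega_{Xa}\,\omega_{bY}=\omega_{Xb}\,\omega_{aY}-\omega_{XY}\,\omega_{ab}.$$
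If $|\omega_{ab}|>\alpha$, it follows that $(|\omega_{ab}|-\alpha)^2\le\alpha^2+\alpha|\omega_{ab}|$, that is, $|\omega_{ab}|\le3\alpha$. □

Define the residual of an arc $e=(a,b)$ by
$$R_e(y)=\begin{cases}\|z_b-P_iz_a\|_1&\text{if } e=e_i,\ i=1,2,\\[1mm]
\|z_b-\sigma p^0\|_1+\sum_{j\notin J}|z_{a,j}|+\big|\sigma-\sum_{j\in J}z_{a,j}\big|&\text{if } e=e_3,\\[1mm]
\|z_b-z_a\|_1&\text{otherwise.}\end{cases}$$
Let $\mathbf e\in\mathbb R^d$ be the unit vector of the coordinate $s_o$. Set

$$\begin{aligned}h_0(y,\dot y)={}&\sum_a|s_a|\,\|\dot z_a\|_1+3\sum_{e=(a,b)}R_e(y)\big(|\dot s_a|+|\dot s_b|\big)\\&+2\sum_e\big(|\omega_e|-\omega_e\big)+182\,\nu-\varkappa\,\omega_{e_3},\end{aligned} \tag{12}$$

$$h(y,\dot y)=h_0(y,\dot y-\dot\sigma\mathbf e)+7\|s\|_1|\dot\sigma|. \tag{13}$$

Expanding the products, we can write
$$h(y,\dot y)=\langle C_0y,\dot y\rangle+\sum_{j=1}^l|\langle C_jy,\dot y\rangle|$$
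with rational matrices $C_j$ computable from the automaton. After adding zero matrices, $l$ depends only on $k$. Thus $h$ is the function associated in Section 2 with the polytope

$$\mathcal B=\operatorname{conv}\{C_0\pm C_1\pm\dots\pm C_l\}. \tag{14}$$

**Proposition 7** *If the automaton is accepting, the polytope* (14) *has a negative circuit.*

*Proof* We stay in the hyperplane $\sigma=1$, where $h=h_0$ along curves, and call the integral of $h$ the cost. Two kinds of segments are used.

- *Overwriting.* The whole mass rests at a vertex $a$ and the registers move. The cost is the $\ell_1$ length of the change in $z_a$. Changes in the other registers cost nothing.
- *Transfer.* The registers are fixed and the mass moves linearly, in unit time, from $a$ to $b$ along an arc $e=(a,b)$. Then $\omega_e=1$, and $\omega$ vanishes for all other pairs of vertices. If all arcs incident to $a$ or $b$ have zero residual, the cost is $-\varkappa$ for $e=e_3$ and zero otherwise.

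Suppose that the mass is at $o$ and all registers equal $p$. Fix a cycle $i$ and omit its superscript. Let $p'$ be such that $R_{e_i}=0$ when $z_{a_2}=p$ and $z_{a_3}=p'$. Proceed as follows.

1. Transfer the mass to $a_1$. Overwrite $z_{a_3}$ and $z_{a_4}$ with $p'$.
2. Transfer it to $a_2$ and then to $a_3$. Overwrite all registers except $z_{a_2}$ with $p'$; this leaves $z_{a_3}$ unchanged.
3. Transfer it to $a_4$ and then to $o$. Overwrite $z_{a_2}$ with $p'$.

Every overwriting is free, and the incident residuals vanish during every transfer. At the end, the mass is at $o$ and all registers equal $p'$. The total cost is zero for $i=1,2$ and $-\varkappa$ for $i=3$.

Now start with all registers equal to $p^0$. Using the first two cycles, we reach at no cost a vector $p\in\Omega$ with $D(p)<\varkappa$. We overwrite all registers with a point of $L$ nearest to $p$ in the $\ell_1$ norm, at cost $D(p)$. The third cycle then returns all registers to $p^0$. The resulting closed curve has cost $D(p)-\varkappa<0$. □

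**Proposition 8** *If the automaton is not accepting, the polytope* (14) *has a potential.*

*Proof* For $p\in\mathbb R^k$, put
$$\varphi(p)=\min\Big\{\varkappa,\ \inf_{p'\in\Omega}\|p-p'\|_1\Big\}.$$
This function takes values in $[0,2]$, is $1$-Lipschitz in the $\ell_1$ norm, and is constant for $\|p\|_1\ge3$. The matrices $P_i$ are non-expansive in this norm and preserve $\Omega$. The function $D$ is $1$-Lipschitz and, by assumption, at least $\varkappa$ on $\Omega$. Consequently,

$$\varphi(P_ip)\le\varphi(p),\qquad\varphi(p^0)=0,\qquad\varphi(p)\ge\varkappa-D(p). \tag{15}$$

The function $(\sigma,p)\mapsto\sigma\varphi(p/\sigma)$, extended by zero at $\sigma=0$, is continuous. It is $1$-Lipschitz in $p$. It is $5$-Lipschitz in $\sigma$, because $\varphi\le2$ and $\varphi$ varies only on the $\ell_1$ ball of radius $3$. Hence
$$\Psi(y)=\sum_as_a\,\sigma\varphi(z_a/\sigma)$$
is locally Lipschitz.

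We verify (2) at the points $y$ where $\sigma\ne0$ and $\varphi$ is differentiable at each $z_a/\sigma$. By the theorems of Rademacher and Fubini, almost every point is of this kind.

First let $\sigma=1$ and $\dot\sigma=0$, and write $\varphi_a=\varphi(z_a)$. By (11),

$$\langle\nabla\Psi(y),\dot y\rangle\le\sum_a|s_a|\,\|\dot z_a\|_1+\sum_{\{a,b\}}(\varphi_b-\varphi_a)\,\omega_{ab}, \tag{16}$$

where the last sum runs over unordered pairs. The non-adjacent pairs contribute at most $2\nu$.

For an arc $e=(a,b)$, put $\delta_e=\varphi_b-\varphi_a$ if $e\ne e_3$, and $\delta_e=\varphi_b-\varphi_a+\varkappa$ if $e=e_3$. The adjacent pairs in (16) contribute
$$\sum_e\delta_e\omega_e-\varkappa\,\omega_{e_3}.$$
We have $|\delta_e|\le4$, and (15) gives $\delta_e\le R_e(y)$. By Proposition 6,
$$\begin{aligned}\delta_e\omega_e&\le\max\{\delta_e,0\}\,|\omega_e|+2(|\omega_e|-\omega_e)\\&\le3R_e(y)\big(|\dot s_a|+|\dot s_b|\big)+12\nu+2(|\omega_e|-\omega_e).\end{aligned}$$
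Summing over the $15$ arcs and using $2+12\cdot15=182$, we obtain

$$\langle\nabla\Psi(y),\dot y\rangle\le h_0(y,\dot y). \tag{17}$$

For every real $t\ne0$, we have $\Psi(ty)=t^2\Psi(y)$ and $h_0(ty,\dot y)=h_0(y,t\dot y)$. Hence (17) extends to all $\sigma\ne0$, still with $\dot\sigma=0$.

Finally,
$$|\langle\nabla\Psi(y),\mathbf e\rangle|\le2|\sigma|+5\|s\|_1\le7\|s\|_1 .$$
For arbitrary $\dot y$, apply (17) to $\dot y-\dot\sigma\mathbf e$ and this bound to $\dot\sigma\mathbf e$. In view of (13), this gives (2). □

These two propositions yield the main result.

**Theorem 2** *There is an integer $m$ with the following property. Let $V=\mathbb R^{613}$ or $V=\mathbb R^{614}_+$. No algorithm, given rational matrices $A_1,\dots,A_m$ such that*
$$G(x)=\operatorname{conv}\{A_1x,\dots,A_mx\}$$
*satisfies* **(H)** *on $V$, decides whether* **(C)** *holds. For $V=\mathbb R^{613}$, this remains true if all the matrices are required to lie in any prescribed neighborhood of $\operatorname{diag}(-1,-1,1,\dots,1)$.*

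*Proof* Given an automaton with $k=46$, form the polytope (14). Here $d=611$, and the number $m=2^l$ of generating matrices does not depend on the automaton.

Compute a rational bound $c$ for the norms of these matrices. Replace $\mathcal B$ with $I+\tau(cI+\mathcal B)$, where $\tau>0$ is rational. The new polytope satisfies (3), and it is as close to $I$ as we wish if $\tau$ is small. By Propositions 7 and 8, it has a negative circuit if the automaton is accepting, and a potential otherwise.

By Theorem 1, problem **(P1)** satisfies **(H)**, and it satisfies **(C)** exactly when the automaton is accepting. Proposition 2 now gives the assertions for $\mathbb R^{613}$.

For the orthant, fix a rational simplex in $\mathbb R^{613}$ that contains the ball of radius $8$ about the origin. Let $T$ be the nonsingular matrix with columns $(v,1)$, where $v$ runs through its vertices. The cone $T\mathbb R^{614}_+$ is allowed in **(P2)**. The change of variables given by $T$ turns this cone into the orthant and each matrix $A$ into $T^\top AT$. It preserves both **(H)** and **(C)**, so the same argument applies. □

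*Remark 1* By the equivalence of (ii) and (iii) in Theorem 1, the proof also shows that it is undecidable whether a rational polytope of $611\times611$ matrices has a potential.

*Remark 2* Assumption (C1) of the penalty method in [4] reduces to **(C)** for stationary data and zero penalty functions, so it is undecidable as well. The convergence theorem of [4] uses a further assumption (C2), which our instances violate. We make no claim about the two assumptions taken together.

## 6 Size of the Coercivity Function

Consider the problems described in Theorem 2. Say that $\mu$ has *size at most $N$* if it is the maximum of $N$ polynomials of degree at most $N$ with arbitrary real coefficients. This covers linear, quadratic, polyhedral and polynomial choices of $\mu$.

**Corollary 1** *For each of the two classes of problems in Theorem 2:*

(i) *if* **(C)** *holds, it holds with a piecewise linear $\mu$, and there is an algorithm that halts exactly on the problems satisfying* **(C)**;

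(ii) *on these problems, the least size of a function $\mu$ satisfying* **(C)** *is not bounded by any computable function of the input length.*

*Proof* For fixed $N$, the statement that **(C)** holds with some $\mu$ of size at most $N$ is a first-order sentence over the real field with rational coefficients. It is therefore decidable [5].

By Proposition 3, if **(C)** holds, it holds with a piecewise linear $\mu$. Testing $N=1,2,\dots$ in turn proves (i). A computable bound on $N$ would turn this search into a decision procedure, contrary to Theorem 2. This proves (ii). □

In particular, no family of functions of bounded size can replace the arbitrary convex function in **(C)**, even in these fixed dimensions. We have not tried to minimize the dimensions or $m$. Our argument uses set-valuedness in an essential way, and it leaves open whether **(C)** is decidable for a single matrix on the orthant or for a single-valued polynomial mapping.

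## References

1. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
2. Arefizadeh, S., Nedić, A.: On non-monotone variational inequalities. arXiv:2510.02724 (2025)
3. Konnov, I.V., Dyabilkin, D.A.: Nonmonotone equilibrium problems: coercivity conditions and weak regularization. J. Global Optim. **49**, 575–587 (2011)
4. Konnov, I.V.: An inexact penalty method for non stationary generalized variational inequalities. Set-Valued Var. Anal. **23**, 239–248 (2015)
5. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley (1951)
6. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
7. Ahmadi, A.A., Zhang, J.: On the complexity of testing attainment of the optimal value in nonlinear optimization. Math. Program. **184**, 221–241 (2020)
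8. Blondel, V.D., Tsitsiklis, J.N.: The boundedness of all products of a pair of matrices is undecidable. Syst. Control Lett. **41**, 135–140 (2000)
9. Monniaux, D.: On the decidability of the existence of polyhedral invariants in transition systems. Acta Inform. **56**, 385–389 (2019)
10. Ahmadi, A.A., Jungers, R.M.: Lower bounds on complexity of Lyapunov functions for switched linear systems. Nonlinear Anal. Hybrid Syst. **21**, 118–129 (2016)
11. Laudenbach, F., Sikorav, J.-C.: Hamiltonian disjunction and limits of Lagrangian submanifolds. Int. Math. Res. Notices, no. 4, 161–168 (1994)
12. Polterovich, L.: An obstacle to non-Lagrangian intersections. In: The Floer Memorial Volume, pp. 575–586. Birkhäuser, Basel (1995)
13. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Borwein, J.M., Moors, W.B., Wang, X.: Generalized subdifferentials: a Baire categorical approach. Trans. Amer. Math. Soc. **353**, 3875–3893 (2001)
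16. Paz, A.: Introduction to Probabilistic Automata. Academic Press, New York (1971)
17. Blondel, V.D., Canterini, V.: Undecidable problems for probabilistic automata of fixed dimension. Theory Comput. Syst. **36**, 231–245 (2003)
18. Ballantine, C.S.: Products of positive definite matrices. II. Pacific J. Math. **24**, 7–17 (1968); III. J. Algebra **10**, 174–182 (1968)
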